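\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\Har}{Har}
\DeclareMathOperator{\osc}{osc}
\newcommand{\bA}{\mathbf A}
\newcommand{\bC}{\mathbf C}
\newcommand{\cH}{\mathcal H}
\newcommand{\ii}{\mathrm i}
\newcommand{\ep}{\mathrm e_p}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\proj}[1]{\lvert #1\rangle\!\langle #1\rvert}

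\title{Super-Multiplicativity of the Minimum Error for Many Quantum Hypotheses
and Equality Cases for the Noncommutative Minimum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The noncommutative minimum $m(A,B)$ is the least weighted error of a test between two positive semidefinite operators. Nuradha, Bhalerao, Hirche, Wilde, and Xu recently proved that it is super-multiplicative. In this paper, we extend their theorem to any number $k$ of hypotheses and strengthen it for two. Suppose that each hypothesis is tensored with a state, and that these states have pairwise noncommutative minimum at least $\mu$. We prove that at least a fraction $\mu^2/28$ of the minimum error remains, for all $k$, all priors, and all dimensions. Earlier results give the fraction $\mu/(4(k-1))$. We show that the exponent two is optimal, although the exponent is one for binary or commuting hypotheses. We also determine the optimal order of the bound as $\mu\to1$ and, for pure side information, the optimal dependence on $k$. For two hypotheses, we add an explicit remainder term that vanishes exactly when the original inequality is an equality, which determines all equality cases. As applications, we bound min-entropy leakage under quantum local differential privacy, and we reduce multiple hypothesis testing to subproblems of any given size with a universal constant.
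\end{abstract}

\tableofcontents

\section{Introduction}

The minimum error probability is a basic measure of how well a family of quantum states can be distinguished. After absorbing the priors into a tuple $\bA=(A_1,\ldots,A_k)$ of positive semidefinite operators, it takes the form
\begin{equation}
\Err(\bA)\coloneqq\min\left\{\sum_{i=1}^k\Tr[A_i(I-M_i)]:M_i\ge0,\ \sum_{i=1}^kM_i=I\right\}.
\label{eq:Err}
\end{equation}
A natural question is how much this error can drop when the observer receives a second system, prepared in the state $C_i$ under hypothesis $i$. The new tuple is $\bA\otimes\bC\coloneqq(A_i\otimes C_i)_{i=1}^k$, and the two systems may be measured jointly.

For $k=2$, the quantity~\eqref{eq:Err} is the noncommutative minimum $m(A,B)=(\Tr A+\Tr B-\lVert A-B\rVert_1)/2$. Nuradha, Bhalerao, Hirche, Wilde, and Xu~\cite{NBHWX} answered the question in this case by proving that
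\begin{equation}
m(A\otimes C,B\otimes D)\ge m(A,B)\,m(C,D).
\label{eq:source}
\end{equation}
They deduced composition rules for hockey-stick divergences and for quantum differential privacy. They also gave sufficient conditions for equality and for strict inequality, and noted that these do not form a complete characterization.

For $k>2$, there is no closed formula for~\eqref{eq:Err}. The natural hypothesis on the second system is that $m(C_i,C_j)\ge\mu$ for all $i\ne j$. For states, this says that all pairwise trace distances are at most $1-\mu$. Classically, it implies $\Err(\bA\otimes\bC)\ge\mu\Err(\bA)$ for every $k$. In the quantum setting, one can combine Qiu's pairwise lower bound~\cite{Qiu}, inequality~\eqref{eq:source}, and the sharp pairwise upper bound of Lee and Lami~\cite[Theorem~1]{LL} to obtain
\begin{equation}
\Err(\bA\otimes\bC)\ge\frac1{k-1}\sum_{i<j}m(A_i\otimes C_i,A_j\otimes C_j)\ge\frac{\mu}{4(k-1)}\Err(\bA).
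\label{eq:previous}
\end{equation}
We know of no better bound in the literature. When the hypotheses are $n$-bit strings, the factor in~\eqref{eq:previous} is exponentially small in $n$, even if the states $C_i$ are almost indistinguishable.

\subsection{Contributions}

First, we prove super-multiplicativity for any number of hypotheses, with a loss that stays bounded as $k$ grows (Theorem~\ref{thm:main}). If $\Tr C_i\le1$ and $m(C_i,C_j)\ge\mu$ for all $i\ne j$, then
\begin{equation}
\Err(\bA\otimes\bC)\ge\frac{\mu}{\min\{1+14\sqrt{k-2},\ 20+8/\mu\}}\,\Err(\bA)\ge\frac{\mu^2}{28}\Err(\bA).
\label{eq:intro-main}
\end{equation}
For $k=2$, the first inequality is~\eqref{eq:source}. For $\mu\ge3/4$, we also obtain the factor $(1-2\sqrt{1-\mu})^2$, which tends to one uniformly in $k$ as $\mu\to1$.

Second, we show that these bounds have the optimal order (Theorem~\ref{thm:optimal}). The best factor $\phi(\mu)$ that is valid for all $k$ satisfies
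\[
\phi(\mu)=\Theta(\mu^2),\qquad 1-\phi(\mu)=\Theta\big(\sqrt{1-\mu}\big).
\]
Thus the linear law of binary and classical testing fails at both ends of the range. For pure states $C_i$, the best constant $c_k$ in $\Err(\bA\otimes\bC)\ge c_k\,\mu\Err(\bA)$ is $\Theta(k^{-1/3})$.

Third, we strengthen~\eqref{eq:source} itself (Theorem~\ref{thm:binary}). We add to its right-hand side an explicit positive multiple of
\begin{equation}
\mathcal R\coloneqq\Tr[(A-B)_+B]\,\Tr[(D-C)_+C]+\Tr[(B-A)_+A]\,\Tr[(C-D)_+D],
\label{eq:R}
\end{equation}
and we show that~\eqref{eq:source} is an equality if and only if $\mathcal R=0$.

Finally, we apply these results to privacy against an adversary with quantum side information (Corollary~\ref{cor:privacy}) and to the reduction of $k$ hypotheses to subsets of $\ell$ hypotheses (Corollary~\ref{cor:subsets}).

\subsection{Further Comparisons with Prior Work}

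The closest work is~\cite{NBHWX}. Our binary result builds on its exact paired rank-one decomposition, which we rederive in the form that we need. That decomposition rests on the Jordan decomposition of $A-B$, and our argument for $k\ge3$ does not use it.

Cheng and Liu~\cite{CL} proved a dimension-free pairwise upper bound on~\eqref{eq:Err}, and we use their comparison of $m$ with the harmonic overlap. Lee and Lami~\cite{LL} obtained the optimal pairwise constant by comparing the block Gram matrix with its diagonal part in the Bures $\chi^2$-divergence. Our Lemma~\ref{lem:decomposition} truncates this comparison, in the spirit of a Calder\'on--Zygmund decomposition. The simplex example that we use near $\mu=1$ is from~\cite[Appendix~D]{LL}. The link between state discrimination and the Bures distance to block-diagonal operators goes back to Spehner and Orszag~\cite{SO}; see also~\cite{Xiong}.

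For pure $C_i$, inequality~\eqref{eq:intro-main} is a reverse data-processing inequality for a dephasing channel acting on the Gram matrix. Inequalities of this type for the relative entropy are studied in~\cite{BGSW}. Our example for small $\mu$ is motivated by the Wiener--Pitt phenomenon, in which a multiplier is bounded away from zero and yet has no inverse of controlled norm~\cite{Nikolski}.

\subsection{Organization}

Section~\ref{sec:background} fixes notation. Section~\ref{sec:main} proves the tensor-product inequalities and their optimality, and Section~\ref{sec:applications} gives the applications. Section~\ref{sec:conclusion} lists open questions. Three proofs are deferred to the appendices.

\section{Background}
\label{sec:background}

\subsection{Definitions and Notation}

All Hilbert spaces are finite dimensional. We write $\lVert\cdot\rVert$, $\lVert\cdot\rVert_1$, and $\lVert\cdot\rVert_2$ for the operator, trace, and Hilbert--Schmidt norms. A Hermitian operator $Z$ has positive and negative parts $Z_\pm$, and we set $\osc(Z)\coloneqq\lambda_{\max}(Z)-\lambda_{\min}(Z)$. Inequalities between matrices refer to the positive semidefinite order.

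For a scalar $k\times k$ matrix $h$ and a $k\times k$ block operator $Z$, let $(h\circ Z)_{ij}\coloneqq h_{ij}Z_{ij}$. If $h\ge0$, then $Z\mapsto h\circ Z$ is completely positive. If $h$ also has unit diagonal, this map is a channel that fixes all block-diagonal operators. The all-ones matrix is denoted by $J$.

Given a tuple $\bA$ on $\cH$, choose operators $a_i\colon\cH_i\to\cH$ with $A_i=a_ia_i^\dagger$. The \emph{block Gram matrix} and its diagonal part are the operators
\[
G\coloneqq(a_i^\dagger a_j)_{i,j},\qquad G_0\coloneqq\bigoplus_iG_{ii}
\]
on $\bigoplus_i\cH_i$. Choosing the $a_i$ injective makes $G_0$ positive definite.

\subsection{Distinguishability Measures}

The minimum error is additive over direct sums, and it cannot decrease when a subsystem is discarded. We write $A\wedge B\coloneqq A-(A-B)_+=B-(A-B)_-$, so that $m(A,B)=\Tr[A\wedge B]$.

For spectral decompositions $C=\sum_{c>0}cP_c$ and $C'=\sum_{c'>0}c'P'_{c'}$, the harmonic overlap is
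\begin{equation}
\Har(C,C')\coloneqq\sum_{c,c'}\frac{cc'}{c+c'}\Tr[P_cP'_{c'}].
\label{eq:Har}
\end{equation}
By~\cite[Theorem~4.2]{CL} with $s=1/2$, all $C,C'\ge0$ satisfy
\begin{equation}
\Har(C,C')\le m(C,C')\le2\Har(C,C').
\label{eq:CL}
\end{equation}

The Bures distance of $S,T\ge0$ is $d(S,T)\coloneqq\min\{\lVert s-t\rVert_2:s^\dagger s=S,\ t^\dagger t=T\}$, where $s$ and $t$ map into a common space. Equivalently, $d(S,T)^2=\Tr S+\Tr T-2\lVert S^{1/2}T^{1/2}\rVert_1$. By standard properties of the fidelity~\cite[Chapter~3]{Watrous}, $d$ is a metric that does not increase under channels, and $d^2$ is jointly convex.

\section{Super-Multiplicativity}
\label{sec:main}

\subsection{Two Hypotheses: Remainder Term and Equality Cases}

We begin with an operator version of~\eqref{eq:source}. Since $A\wedge B$ and $C\wedge D$ need not be positive, their tensor product need not lie below $A\otimes C$ and $B\otimes D$. An off-diagonal correction repairs this.

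\begin{lemma}[Common Lower Bound]
\label{lem:lower-bound}
Let $A,B,C,D\ge0$, and set $X\coloneqq A-B$ and $Y\coloneqq C-D$. There is a Hermitian operator $\Theta$ such that
\[
(A\wedge B)\otimes(C\wedge D)-\Theta\le A\otimes C,\qquad(A\wedge B)\otimes(C\wedge D)-\Theta\le B\otimes D.
\]
It is a linear combination of operators $xy^\dagger\otimes y'x'^\dagger$ and their adjoints, where $x,y,x',y'$ lie in the ranges of $X_+,X_-,Y_+,Y_-$, respectively. Moreover, $\Theta=0$ if $\Tr[X_+B]\Tr[Y_-C]=0$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:binary}.
\end{proof}

\begin{theorem}[Remainder Term and Equality Cases]
\label{thm:binary}
For nonzero $A,B,C,D\ge0$ and $\mathcal R$ as in~\eqref{eq:R},
\begin{equation}
m(A\otimes C,B\otimes D)\ge m(A,B)\,m(C,D)+\frac{\mathcal R}{2\left(\lVert A\rVert\lVert C\rVert+\lVert B\rVert\lVert D\rVert\right)}.
\label{eq:remainder}
\end{equation}
Equality holds in~\eqref{eq:source} if and only if $\mathcal R=0$.
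\end{theorem}

\begin{proof}
Subtracting the lower bound of Lemma~\ref{lem:lower-bound} from $A\otimes C$ and $B\otimes D$ leaves
\begin{align*}
P&\coloneqq X_+\otimes C+A\otimes Y_+-X_+\otimes Y_++\Theta\ge0,\\
N&\coloneqq X_-\otimes D+B\otimes Y_--X_-\otimes Y_-+\Theta\ge0.
\end{align*}
Since $\Tr\Theta=0$ and $P-N=A\otimes C-B\otimes D$, we have
\begin{equation}
m(A\otimes C,B\otimes D)-m(A,B)\,m(C,D)=m(P,N).
\label{eq:deficit}
\end{equation}
By its form, $\Theta$ is Hilbert--Schmidt orthogonal to every tensor product with first factor $X_\pm$ or second factor $Y_\pm$. Together with $X_+X_-=0$ and $Y_+Y_-=0$, this gives
\begin{equation}
\Tr[PN]=\mathcal R+\Tr[\Theta^2].
\label{eq:PN}
\end{equation}

Let $\Pi$ project onto the range of $X_+$. The two diagonal blocks of $P$ with respect to $\Pi\otimes I$ are
\[
X_+\otimes C+\Pi B\Pi\otimes Y_+\qquad\text{and}\qquad\Pi^\perp A\Pi^\perp\otimes Y_+.
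\]
Both have norm at most $\lVert A\rVert\lVert C\rVert$, because $\lVert Y_+\rVert\le\lVert C\rVert$ and $X_++\Pi B\Pi=\Pi A\Pi$. As $P\ge0$, it follows that $\lVert P\rVert\le2\lVert A\rVert\lVert C\rVert$. Likewise, $\lVert N\rVert\le2\lVert B\rVert\lVert D\rVert$. Equations~\eqref{eq:Har} and~\eqref{eq:CL} give $(\lVert P\rVert+\lVert N\rVert)\,m(P,N)\ge\Tr[PN]\ge\mathcal R$, which proves~\eqref{eq:remainder}.

In particular, equality in~\eqref{eq:source} forces $\mathcal R=0$. Conversely, if $\mathcal R=0$, then $\Theta=0$ by Lemma~\ref{lem:lower-bound}. By~\eqref{eq:PN}, $P$ and $N$ then have orthogonal supports, so that~\eqref{eq:deficit} vanishes.
\end{proof}

The equality examples of~\cite{NBHWX} have $\Tr[X_+B]=\Tr[Y_+D]=0$. For positive definite operators, Theorem~\ref{thm:binary} shows that~\eqref{eq:source} is strict exactly when $X_+$ and $Y_-$ are both nonzero, or $X_-$ and $Y_+$ are both nonzero.

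\subsection{\texorpdfstring{$k$}{k} Hypotheses}

The plan is to certify the error of $\bA$ by a Hermitian operator paired with the Gram matrix, and then to lift this certificate to $\bA\otimes\bC$. We need four lemmas.

\begin{lemma}[Error and the Gram Matrix]
\label{lem:gram}
Let $G$ be a block Gram matrix of $\bA$.
\begin{enumerate}
\item[(i)] $\Err(\bA)=\min_\Sigma d(G,\Sigma)^2$, where $\Sigma\ge0$ ranges over the block-diagonal operators.
\item[(ii)] Every Hermitian $Z$ satisfies
\[
\Tr[(G-G_0)Z]\le2\sqrt{\Err(\bA)\Tr[G_0Z^2]}+\osc(Z)\Err(\bA).
\]
\item[(iii)] If $G_0>0$, there is a Hermitian $Z_\star$ with $\lVert Z_\star\rVert\le1$ such that $\kappa\coloneqq\Tr[(G-G_0)Z_\star]$ satisfies $\kappa\ge\Err(\bA)$ and $\kappa\ge\Tr[G_0Z_\star^2]$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:gram}.
\end{proof}

The next lemma splits $G-G_0$ into a bounded part, measured quadratically, and a positive part, measured by its trace. The essential point is that the lower bound on $\Psi$ does not depend on $L$.

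\begin{lemma}[Truncated Decomposition]
\label{lem:decomposition}
Let $G_0>0$ and $L>0$. There are a Hermitian $\Psi$ and an operator $R\ge0$ such that
\begin{equation}
G-G_0=\tfrac12(G_0\Psi+\Psi G_0)+R,\qquad-I\le\Psi\le LI,\qquad R\Psi=LR.
\label{eq:decomposition}
\end{equation}
Moreover, $\Err(\bA)\le\Tr[G_0\Psi^2]+2\Tr R$.
\end{lemma}

\begin{proof}
Let $\Psi$ maximize $\Tr[(G-G_0)\Psi]-\frac12\Tr[G_0\Psi^2]$ over Hermitian $\Psi\le LI$. A maximizer exists because $G_0>0$. Define $R$ by the first equation in~\eqref{eq:decomposition}. Then $R$ is the gradient of the objective at $\Psi$, so that $\Tr[R(\Psi'-\Psi)]\le0$ for every $\Psi'\le LI$. Taking arbitrary $\Psi'\le\Psi$ gives $R\ge0$. Taking $\Psi'=LI$ then gives $R(LI-\Psi)=0$.

Let $v$ be an eigenvector of $\Psi$ with eigenvalue $\lambda<L$. Then $Rv=0$, and hence
\[
0\le v^\dagger Gv=(1+\lambda)\,v^\dagger G_0v.
\]
This proves $\Psi\ge-I$. Finally, with $Z_\star$ and $\kappa$ from Lemma~\ref{lem:gram}(iii), the Cauchy--Schwarz inequality gives
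\[
\kappa=\operatorname{Re}\Tr[G_0\Psi Z_\star]+\Tr[RZ_\star]\le\sqrt{\kappa\Tr[G_0\Psi^2]}+\Tr R\le\frac\kappa2+\frac12\Tr[G_0\Psi^2]+\Tr R.
\]
The last claim follows because $\Err(\bA)\le\kappa$.
\end{proof}

For a real symmetric matrix $h$ and a Hermitian block operator $Z$, define
\[
q_h(Z)\coloneqq\sum_{i,j}h_{ij}\Tr[G_{ii}Z_{ij}Z_{ij}^\dagger].
\]
Every trace in this sum is nonnegative, and $q_J(Z)=\Tr[G_0Z^2]$. For states $C_1,\ldots,C_k$, define the \emph{lift} of $Z$ by
\begin{equation}
\widehat Z\coloneqq\int_{\mathbb R}U_t(Z\otimes I)U_t^\dagger\,\frac{dt}{\cosh(\pi t)},\qquad U_t\coloneqq\bigoplus_iI\otimes C_i^{\ii t},
\label{eq:lift}
\end{equation}
where the powers are set to zero on the kernel of $C_i$. The measure in~\eqref{eq:lift} has mass one and $\lVert U_t\rVert\le1$. Hence bounds $-\alpha I\le Z\le\beta I$ with $\alpha,\beta\ge0$ carry over to $\widehat Z$.

\begin{lemma}[Lifting a Certificate]
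\label{lem:lift}
Let $C_1,\ldots,C_k$ be states, and set $h_{ij}\coloneqq2\Har(C_i,C_j)$ and $\eta\coloneqq\Err(\bA\otimes\bC)$. Then $h\ge0$, $h_{ii}=1$, and $h_{ij}\ge m(C_i,C_j)$. Every Hermitian $Z$ satisfies
\begin{equation}
\Tr[(h\circ(G-G_0))Z]\le\sqrt{8\eta\,q_h(Z)}+\eta\osc(\widehat Z).
\label{eq:key}
\end{equation}
\end{lemma}

\begin{proof}
Write $C_i=\sum_{c>0}cP^i_c$. The Fourier transform $\int e^{\ii tx}\,dt/\cosh(\pi t)=1/\cosh(x/2)$ shows that
\begin{equation}
\widehat Z_{ij}=Z_{ij}\otimes\Lambda_{ij},\qquad\Lambda_{ij}\coloneqq\int_{\mathbb R}C_i^{\ii t}C_j^{-\ii t}\frac{dt}{\cosh(\pi t)}=\sum_{c,c'}\frac{2\sqrt{cc'}}{c+c'}P^i_cP^j_{c'}.
\label{eq:Lambda}
\end{equation}
It follows that
\begin{equation}
\Tr[C_j^{1/2}C_i^{1/2}\Lambda_{ij}]=h_{ij},\qquad
\Tr[C_i\Lambda_{ij}\Lambda_{ij}^\dagger]=\sum_{c,c'}\frac{4c^2c'}{(c+c')^2}\Tr[P^i_cP^j_{c'}]\le2h_{ij}.
\label{eq:Lambda-traces}
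\end{equation}
The first identity exhibits $h$ as an average of the Gram matrices $(\Tr[C_i^{1/2+\ii t}C_j^{1/2-\ii t}])_{i,j}$. Thus $h\ge0$ and $h_{ii}=1$. The lower bound on $h_{ij}$ is~\eqref{eq:CL}.

The tuple $\bA\otimes\bC$ has the block Gram matrix $G'_{ij}=G_{ij}\otimes C_i^{1/2}C_j^{1/2}$. By~\eqref{eq:Lambda-traces},
\[
\Tr[(G'-G'_0)\widehat Z]=\Tr[(h\circ(G-G_0))Z],\qquad\Tr[G_0'\widehat Z^2]\le2q_h(Z).
\]
Lemma~\ref{lem:gram}(ii), applied to $G'$ and $\widehat Z$, gives~\eqref{eq:key}.
\end{proof}

The last lemma turns an entrywise lower bound into a bound in the operator order.

\begin{lemma}[Common Component]
\label{lem:component}
Let $h\ge0$ be a real matrix whose entries are all at least $\mu>0$. There are $r_1,\ldots,r_k\in(0,1]$ such that $(r_ir_jh_{ij})_{i,j}\ge\mu J$.
\end{lemma}

\begin{proof}
Write $h_{ij}=\langle v_i,v_j\rangle$ with real vectors, and let $v$ be the point of least norm in their convex hull. Then $\lVert v\rVert^2\ge\mu$, and minimality gives $\langle v_i,v\rangle\ge\lVert v\rVert^2$. Hence $\gamma_i\coloneqq\langle v_i,v\rangle/\lVert v\rVert\ge\sqrt\mu$. Projecting the vectors onto $v$ shows that $h\ge(\gamma_i\gamma_j)_{i,j}$. Take $r_i\coloneqq\sqrt\mu/\gamma_i$.
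\end{proof}

We can now state and prove our main result.

\begin{theorem}[Super-Multiplicativity for $k$ Hypotheses]
\label{thm:main}
Let $k\ge2$ and $\mu\in(0,1]$. Let $\bA$ and $\bC$ be $k$-tuples of positive semidefinite operators with $\Tr C_i\le1$ for all $i$ and $m(C_i,C_j)\ge\mu$ for all $i\ne j$. Then
\begin{equation}
\Err(\bA\otimes\bC)\ge\frac{\mu}{\min\{1+14\sqrt{k-2},\ 20+8/\mu\}}\,\Err(\bA).
\label{eq:main}
\end{equation}
If $\mu\ge3/4$, then also
\begin{equation}
\Err(\bA\otimes\bC)\ge\big(1-2\sqrt{1-\mu}\big)^2\Err(\bA).
\label{eq:near-one}
\end{equation}
\end{theorem}

\begin{proof}
Replacing $C_i$ by $C_i\oplus(1-\Tr C_i)\proj i$ changes neither the pairwise minima nor $\Err(\bA\otimes\bC)$. We may therefore assume that the $C_i$ are states. Choose a Gram matrix of $\bA$ with $G_0>0$, and let $h$ and $\eta$ be as in Lemma~\ref{lem:lift}.

\underline{The bound independent of $k$}: Take $\Psi$ and $R$ from Lemma~\ref{lem:decomposition} with $L\coloneqq2/\mu$, and take $r_i$ from Lemma~\ref{lem:component}. Define
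\[
w_{ij}\coloneqq1+r_ir_j\in[1,2],\qquad H\coloneqq w\circ h,\qquad Z\coloneqq w\circ\Psi,\qquad S\coloneqq q_H(\Psi).
\]
Then $H\ge\mu J$ in the operator order, while $\mu\le H_{ij}\le2$ for each entry. In particular, $H\circ R\ge\mu R$ and $\Tr[H\circ R]\le2\Tr R$. Since $\Psi+I\ge0$ and $R\Psi=LR$, we obtain
\[
\Tr[(H\circ R)\Psi]=\Tr[(H\circ R)(\Psi+I)]-\Tr[H\circ R]\ge\big(\mu(L+1)-2\big)\Tr R=\mu\Tr R.
\]
Substituting~\eqref{eq:decomposition} into the left-hand side of~\eqref{eq:key} thus gives
\[
\Tr[(h\circ(G-G_0))Z]=\Tr[(H\circ(G-G_0))\Psi]=S+\Tr[(H\circ R)\Psi]\ge S+\mu\Tr R.
\]
On the right-hand side, $q_h(Z)\le2S$, because $h_{ij}w_{ij}^2\le2H_{ij}$. Also, $Z=\Psi+r\Psi r$ for the contraction $r\coloneqq\bigoplus_ir_iI$, so that $-2I\le Z\le2LI$ and $\osc(\widehat Z)\le2+4/\mu$. Hence
\[
S+\mu\Tr R\le4\sqrt{\eta S}+(2+4/\mu)\eta\le\frac S2+(10+4/\mu)\eta.
\]
Using Lemma~\ref{lem:decomposition} and $S\ge\mu\Tr[G_0\Psi^2]$, we conclude that
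\begin{equation}
\mu\Err(\bA)\le S+2\mu\Tr R\le(20+8/\mu)\,\eta.
\label{eq:quadratic}
\end{equation}

\underline{The bound linear in $\mu$}: Let $\nu\coloneqq\min_{i,j}h_{ij}\ge\mu$. With $Z_\star$ and $\kappa$ from Lemma~\ref{lem:gram}(iii), now set $Z_{ij}\coloneqq(\nu/h_{ij})(Z_\star)_{ij}$. The left-hand side of~\eqref{eq:key} equals $\nu\kappa$, and $q_h(Z)\le\nu\Tr[G_0Z_\star^2]\le\nu\kappa$. Since $\sqrt{8\eta\nu\kappa}\le\nu\kappa/2+4\eta$, we find that
\begin{equation}
\nu\Err(\bA)\le\nu\kappa\le\big(8+4\lVert\widehat Z\rVert\big)\,\eta.
\label{eq:linear}
\end{equation}
Let $\theta\coloneqq\max_{i,j}\nu\lVert\Lambda_{ij}\rVert/h_{ij}$, which is at most one by~\eqref{eq:Lambda}. Each of the $k$ block rows of $\widehat Z$ has norm at most $\theta$, because $\sum_j\widehat Z_{ij}\widehat Z_{ij}^\dagger\le\theta^2(Z_\star^2)_{ii}\otimes I$. Therefore
\begin{equation}
\lVert\widehat Z\rVert\le\theta\sqrt k\le\sqrt k.
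\label{eq:rows}
\end{equation}
For $k\ge3$, we have $8+4\sqrt k\le1+14\sqrt{k-2}$, so that~\eqref{eq:quadratic}--\eqref{eq:rows} prove~\eqref{eq:main}. The case $k=2$ is~\eqref{eq:source}, which also follows from~\eqref{eq:deficit}.

\underline{The bound near $\mu=1$}: Set $g_{ij}\coloneqq\Tr[C_i^{1/2}C_j^{1/2}]$. Then $g\ge0$, and $g_{ij}\ge h_{ij}\ge\mu$ by the inequality between the geometric and harmonic means. Take $r_i$ from Lemma~\ref{lem:component} applied to $g$. The unit vectors
\[
\psi_i\coloneqq\operatorname{vec}(C_i^{1/2})\otimes\Big(r_i\ket0+\sqrt{1-r_i^2}\,\ket i\Big)
\]
purify the states $C_i$, and their Gram matrix satisfies $\Gamma\ge\mu J$. Thus $\Gamma=\mu J+(1-\mu)\Gamma'$ for some $\Gamma'\ge0$ with unit diagonal. The tuple $(A_i\otimes\psi_i\psi_i^\dagger)_i$ has the Gram matrix $\Gamma\circ G$ and error at most $\eta$. By Lemma~\ref{lem:gram}(i), some block-diagonal $\Sigma\ge0$ satisfies $d(\Gamma\circ G,\Sigma)\le\sqrt\eta$.

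Contractivity gives $d(\Gamma'\circ G,\Sigma)\le d(G,\Sigma)$. By convexity of $d^2$ and the triangle inequality,
\[
d(G,\Gamma\circ G)\le\sqrt{1-\mu}\;d(G,\Gamma'\circ G)\le2\sqrt{1-\mu}\;d(G,\Sigma).
\]
Hence $\sqrt\eta\ge(1-2\sqrt{1-\mu})\,d(G,\Sigma)$. Since $d(G,\Sigma)^2\ge\Err(\bA)$, this proves~\eqref{eq:near-one}.
\end{proof}

The same proof gives more for two classes of side information.

\begin{corollary}[Pure and Equidistant Side Information]
\label{cor:special}
In the setting of Theorem~\ref{thm:main}, suppose that the $C_i$ are states.
\begin{enumerate}
\item[(i)] If they are pure, then $\Err(\bA\otimes\bC)\ge\mu\Err(\bA)/(20+8k^{1/3})$.
\item[(ii)] If $\Har(C_i,C_j)$ is the same for all $i\ne j$, then $\Err(\bA\otimes\bC)\ge\mu\Err(\bA)/16$.
\end{enumerate}
\end{corollary}

\begin{proof}
For pure states, $\Lambda_{ij}=C_iC_j$ has norm $\sqrt{h_{ij}}$, so that $\theta\le\sqrt\nu$. The function $\nu/(8+4\sqrt{\nu k})$ increases with $\nu$. Hence~\eqref{eq:linear} and~\eqref{eq:rows} give $\mu\Err(\bA)\le(8+4\sqrt{\mu k})\,\eta$. This proves (i) for $\mu\le k^{-1/3}$, and~\eqref{eq:quadratic} proves it otherwise.

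In case (ii), the operator used in~\eqref{eq:linear} is $Z=Z_\star-(1-\nu)\bigoplus_i(Z_\star)_{ii}$. Hence $\lVert\widehat Z\rVert\le\lVert Z\rVert\le2$.
\end{proof}

\begin{remark}[Commuting Hypotheses]
If the $A_i$ commute, the factor $\mu$ is valid for all $k$. By additivity, it suffices to treat scalars $A_1\ge A_2\ge\cdots\ge A_k$. As in~\cite{QiuLi}, the operator $A_1C_1+\sum_{i\ge2}(A_iC_i-A_1C_1)_+$ dominates every $A_iC_i$. Its trace therefore bounds the success probability, which gives
\[
\Err(\bA\otimes\bC)\ge\sum_{i\ge2}m(A_iC_i,A_1C_1)\ge\mu\sum_{i\ge2}A_i=\mu\Err(\bA).
\]
\end{remark}

\subsection{Optimality}

We next show that, for noncommuting hypotheses, a loss of the order found above does occur.

\begin{definition}[Optimal Factor]
Let $\phi_k(\mu)$ be the largest number such that $\Err(\bA\otimes\bC)\ge\phi_k(\mu)\Err(\bA)$ for all tuples as in Theorem~\ref{thm:main}. Set $\phi(\mu)\coloneqq\inf_k\phi_k(\mu)$.
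\end{definition}

The scalar choice $C_i=\mu$ shows that $\phi_k(\mu)\le\mu$, and~\eqref{eq:source} says that $\phi_2(\mu)=\mu$. Appending $A_{k+1}=0$ and $C_{k+1}=C_1$ shows that $\phi_{k+1}\le\phi_k$.

\begin{proposition}[Quadratic Loss]
\label{prop:gauss}
For every prime $p\ge7$, there are tuples $\bA$ and $\bC$ of $k=p^3$ pure states such that
\[
\min_{i\ne j}m(C_i,C_j)\ge\frac1{32p},\qquad\Err(\bA)\ge\frac{p^2(p-1)}{625},\qquad\Err(\bA\otimes\bC)\le\frac p3.
\]
In particular, $\Err(\bA\otimes\bC)\le250\,p^{-2}\Err(\bA)$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:gauss}.
\end{proof}

The idea is to make the overlaps of $\bA$ proportional to the reciprocals of the overlaps of $\bC$. The Gram matrix of the product then differs from the identity by a matrix of small rank. The Gram matrix of $\bA$ differs from the identity in a constant fraction of all directions.

\begin{example}[Random Subsets]
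\label{ex:subsets}
For $2\le\ell\le k$, let $C_i$ be the uniform distribution on the $\ell$-element subsets of $\{1,\ldots,k\}$ that contain $i$, viewed as a diagonal state. Write $\bA_T\coloneqq(A_i)_{i\in T}$. Then, for $i\ne j$ and every $\bA$,
\begin{equation}
m(C_i,C_j)=2\Har(C_i,C_j)=\frac{\ell-1}{k-1},\qquad\Err(\bA\otimes\bC)=\binom{k-1}{\ell-1}^{-1}\sum_{|T|=\ell}\Err(\bA_T).
\label{eq:subsets}
\end{equation}
\end{example}

\begin{theorem}[Optimal Orders]
\label{thm:optimal}
Let $\mu\in(0,1]$ and $k\ge2$.
\begin{enumerate}
\item[(i)] If $k\ge\mu^{-3}$, then $\mu^2/28\le\phi(\mu)\le\phi_k(\mu)\le2^{20}\mu^2$.
\item[(ii)] $\sqrt{1-\mu}\le1-\phi(\mu)\le4\sqrt{1-\mu}$.
\item[(iii)] Let $c_k$ be the largest constant such that $\Err(\bA\otimes\bC)\ge c_k\Err(\bA)\min_{i\ne j}m(C_i,C_j)$ for all $\bA$ and all pure states $C_i$. Then $c_k=\Theta(k^{-1/3})$.
\end{enumerate}
\end{theorem}

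\begin{proof}
The lower bounds on $\phi$ and $c_k$ follow from Theorem~\ref{thm:main} and Corollary~\ref{cor:special}(i). We prove the upper bounds.

\underline{First item}: If $\mu>1/224$, use $\phi_k(\mu)\le\mu$. Otherwise, let $p\ge7$ be the largest prime not exceeding $1/(32\mu)$. Then $p^3\le k$, and $p\ge1/(64\mu)$ by Bertrand's postulate. Proposition~\ref{prop:gauss} gives $\phi_k(\mu)\le250\cdot64^2\mu^2\le2^{20}\mu^2$.

\underline{Second item}: As in~\cite[Appendix~D]{LL}, let $\bA$ consist of $k$ pure states in $\mathbb C^{k-1}$ whose vectors have pairwise inner products $-1/(k-1)$. Every measurement satisfies $\sum_i\Tr[A_iM_i]\le\sum_i\Tr M_i=k-1$, so that $\Err(\bA)\ge1$. Take $\bC$ from Example~\ref{ex:subsets} with $\ell\coloneqq1+\lceil\mu(k-1)\rceil$, and set $\mu'\coloneqq(\ell-1)/(k-1)\ge\mu$. For $|T|=\ell$, the Gram matrix of $\bA_T$ has one eigenvalue $1-\mu'$, and all its other eigenvalues equal $k/(k-1)$. Lemma~\ref{lem:gram}(i) with $\Sigma=I$ and~\eqref{eq:subsets} give
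\[
\phi(\mu)\le\frac k\ell\left[\big(1-\sqrt{1-\mu'}\big)^2+\frac1{k-1}\right]\xrightarrow{k\to\infty}\frac{1-\sqrt{1-\mu}}{1+\sqrt{1-\mu}}\le1-\sqrt{1-\mu}.
\]

\underline{Third item}: Proposition~\ref{prop:gauss} gives $c_{p^3}\le8000/p$. Since $c_k$ is nonincreasing, Bertrand's postulate gives $c_k=O(k^{-1/3})$.
\end{proof}

\section{Applications}
\label{sec:applications}

\subsection{Applications to Quantum Local Differential Privacy}

A channel $\mathcal A$ is $(\varepsilon,\delta)$-locally differentially private if $\Tr[M\mathcal A(\rho)]\le e^\varepsilon\Tr[M\mathcal A(\sigma)]+\delta$ for all states $\rho,\sigma$ and all $0\le M\le I$~\cite{HRF}. Consider a classical secret $X$ and an adversary who already holds a quantum system $E$ correlated with it. The optimal probability of guessing $X$ from $E$ is $2^{-H_{\min}(X|E)}$~\cite{KRS}. The following bound depends neither on the size of the secret nor on the system $E$.

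\begin{corollary}[Min-Entropy Leakage]
\label{cor:privacy}
Let $\mathcal A_l$ be $(\varepsilon_l,\delta_l)$-locally differentially private with $\delta_l<1$, for $l=1,\ldots,n$. Every state of the form
\[
\rho_{XEF}=\sum_ip_i\proj i_X\otimes(\omega_i)_E\otimes\Big(\bigotimes_{l=1}^n\mathcal A_l(\rho_{i,l})\Big)_F
\]
satisfies
\[
1-2^{-H_{\min}(X|EF)}\ge\frac1{28}\prod_{l=1}^n\left(\frac{2(1-\delta_l)}{1+e^{\varepsilon_l}}\right)^2\left(1-2^{-H_{\min}(X|E)}\right).
\]
\end{corollary}

\begin{proof}
Adding the privacy inequalities for $(M,\rho,\sigma)$ and $(I-M,\sigma,\rho)$ gives $m(\mathcal A_l(\rho),\mathcal A_l(\sigma))\ge\mu_l\coloneqq2(1-\delta_l)/(1+e^{\varepsilon_l})$. By~\eqref{eq:source}, the conditional states of $F$ have pairwise minima at least $\prod_l\mu_l$. Apply Theorem~\ref{thm:main} with $A_i=p_i\omega_i$.
\end{proof}

\subsection{Applications to Multiple Hypothesis Testing}

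Lee and Lami~\cite{LL} proposed to control the error for $k$ hypotheses by the errors for subsets of size $\ell$. This can be done with a constant that is independent of both $k$ and $\ell$.

\begin{corollary}[Reduction to Subsets]
\label{cor:subsets}
For every $k$-tuple $\bA$ and $2\le\ell\le k$,
\[
\Err(\bA)\le16\binom{k-2}{\ell-2}^{-1}\sum_{|T|=\ell}\Err(\bA_T).
\]
\end{corollary}

\begin{proof}
Apply Corollary~\ref{cor:special}(ii) to Example~\ref{ex:subsets}, and use $\frac{\ell-1}{k-1}\binom{k-1}{\ell-1}=\binom{k-2}{\ell-2}$.
\end{proof}

For $\ell=2$, the best constant is $4$~\cite{LL}. We do not determine it for larger $\ell$.

\section{Concluding Remarks and Future Directions}
\label{sec:conclusion}

We extended the super-multiplicativity theorem of~\cite{NBHWX} to any number of hypotheses. The best factor that is uniform in $k$ has order $\mu^2$, and its distance from one has order $\sqrt{1-\mu}$. For two hypotheses, we obtained a remainder term and all equality cases.

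Several questions remain open. Our numerical constants are not optimized, and we do not know the exact function $\phi$. For mixed side information, the analogue of $c_k$ lies between the orders $k^{-1/2}$ and $k^{-1/3}$; we have closed this gap only for pure states. It would also be useful to have a version of~\eqref{eq:remainder} without operator norms, which make the remainder weak when the spectra are far from flat.

\appendix

\section{Proof of Lemma~\ref{lem:lower-bound}}
\label{app:binary}

\emph{Rank-one pieces.} We first obtain the paired decomposition of~\cite{NBHWX} in explicit coordinates. Since $A+X_-=B+X_+$, there is a unitary $U$ on $\cH\oplus\cH$ such that
\[
\begin{pmatrix}A^{1/2}&X_-^{1/2}\end{pmatrix}=\begin{pmatrix}B^{1/2}&X_+^{1/2}\end{pmatrix}U.
\]
By the cosine--sine decomposition~\cite[Section~VII.1]{Bhatia},
\[
U=(U_1\oplus U_2)\begin{pmatrix}\tau&s\\s&-\tau\end{pmatrix}(U_3\oplus U_4)^\dagger,
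\]
with unitaries $U_1,\ldots,U_4$ and diagonal matrices $\tau,s\ge0$ such that $\tau^2+s^2=I$. Let $b_j,x_j,a_j,y_j$ be the columns of $B^{1/2}U_1$, $X_+^{1/2}U_2$, $A^{1/2}U_3$, and $X_-^{1/2}U_4$, respectively. Their outer products sum to $B$, $X_+$, $A$, and $X_-$. Moreover, $a_j=\tau_jb_j+s_jx_j$ and $y_j=s_jb_j-\tau_jx_j$.

If $s_j=0$, then $y_j=-x_j$, and $x_j\perp y_j$ forces both vectors to vanish. Otherwise,
\begin{equation}
a_j=\frac{x_j+\tau_jy_j}{s_j},\qquad b_j=\frac{y_j+\tau_jx_j}{s_j}.
\label{eq:columns}
\end{equation}
We use primes for the corresponding objects of the pair $(C,D)$, and we define
\[
\Theta\coloneqq\sum_{j,l:\,s_js'_l>0}\Theta_{jl},\qquad
\Theta_{jl}\coloneqq\frac{\tau_j\tau_l'}{1-\tau_j^2\tau_l'^2}\left(x_jy_j^\dagger\otimes y_l'x_l'^\dagger+y_jx_j^\dagger\otimes x_l'y_l'^\dagger\right).
\]

\emph{Positivity.} We have $A\otimes C-(A\wedge B)\otimes(C\wedge D)=\sum_{j,l}P_{jl}$, where
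\[
P_{jl}\coloneqq x_jx_j^\dagger\otimes a_l'a_l'^\dagger+a_ja_j^\dagger\otimes x_l'x_l'^\dagger-x_jx_j^\dagger\otimes x_l'x_l'^\dagger.
\]
If $s_js_l'=0$, the last term vanishes, so that $P_{jl}\ge0$. Otherwise, drop the indices and set $\omega\coloneqq1-\tau^2\tau'^2=s^2+s'^2-s^2s'^2$. By~\eqref{eq:columns}, $P_{jl}+\Theta_{jl}=FKF^\dagger$, where $F$ has the columns $x\otimes x'$, $x\otimes y'$, $y\otimes x'$, and
\[
K\coloneqq\begin{pmatrix}\omega/(s^2s'^2)&\tau'/s'^2&\tau/s^2\\ \tau'/s'^2&\tau'^2/s'^2&\tau\tau'/\omega\\ \tau/s^2&\tau\tau'/\omega&\tau^2/s^2\end{pmatrix}.
\]
The entry $K_{23}$ is the central completion of the other entries~\cite{DG}. The Schur complement of $K_{11}>0$ is $(\tau^2\tau'^2/\omega)I$, so that $K\ge0$. Summing over $j$ and $l$ proves the first inequality of the lemma. Exchanging $(a,x)$ with $(b,y)$ in both tensor factors preserves~\eqref{eq:columns} and $\Theta$, and it proves the second inequality.

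\emph{Vanishing of the correction.} If $\Tr[X_+B]=0$, then $0=x_j^\dagger b_j=\tau_j\lVert x_j\rVert^2/s_j$ whenever $s_j>0$. Thus $\tau_jx_j=0$ for these $j$, and $\Theta=0$. If $\Tr[Y_-C]=0$, the same argument gives $\tau_l'y_l'=0$, and again $\Theta=0$.

\section{Proof of Lemma~\ref{lem:gram}}
\label{app:gram}

Let $a\coloneqq(a_1\ \cdots\ a_k)$, so that $G=a^\dagger a$. By Naimark's theorem, we may embed $\cH$ in a larger space on which an optimal measurement consists of orthogonal projections $T_i$. The embedding does not change $G$. Set $s\coloneqq(T_1a_1\ \cdots\ T_ka_k)$ and $f\coloneqq a-s$. Then $s^\dagger s$ is block diagonal, $s_i^\dagger f_i=0$, and $\lVert f\rVert_2^2=\Err(\bA)$.

\underline{First item}: The choice $\Sigma=s^\dagger s$ gives $d(G,\Sigma)^2\le\Err(\bA)$. Conversely, suppose that $a'^\dagger a'=G$ and that $s'^\dagger s'$ is block diagonal. The projections $T_i'$ onto the ranges of the blocks $s_i'$ are mutually orthogonal. Also, $a'=Wa$ for a partial isometry $W$. The operators $M_i\coloneqq W^\dagger T_i'W$ sum to at most $I$, so they can be enlarged to a measurement. Hence
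\[
\Err(\bA)\le\sum_i\Tr[A_i(I-M_i)]=\sum_i\lVert(I-T_i')a_i'\rVert_2^2\le\lVert a'-s'\rVert_2^2.
\]

\underline{Second item}: Let $F_0$ be the block-diagonal part of $f^\dagger f$. Then $G_0=s^\dagger s+F_0$, and
\[
\Tr[(G-G_0)Z]=2\operatorname{Re}\Tr[f^\dagger sZ]+\Tr[(f^\dagger f-F_0)Z].
\]
The first term is at most $2\lVert f\rVert_2\lVert sZ\rVert_2$, and $\lVert sZ\rVert_2^2\le\Tr[G_0Z^2]$. The second term is at most $\osc(Z)\Err(\bA)$, since $f^\dagger f$ and $F_0$ are positive semidefinite with trace $\Err(\bA)$.

\underline{Third item}: The Fuchs--Caves operator~\cite{FC}
\[
Q\coloneqq G_0^{-1/2}\big(G_0^{1/2}GG_0^{1/2}\big)^{1/2}G_0^{-1/2}\ge0
\]
satisfies $QG_0Q=G$. Set $Z_\star\coloneqq(Q-I)(Q+I)^{-1}$. Then $\lVert Z_\star\rVert\le1$ and
\[
\kappa=\Tr[G_0(Q^2-I)Z_\star]=\Tr[G_0(Q-I)^2]\ge\Tr[G_0Z_\star^2].
\]
Moreover, $\kappa=\lVert G_0^{1/2}Q-G_0^{1/2}\rVert_2^2\ge d(G,G_0)^2\ge\Err(\bA)$ by the first item.

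\section{Proof of Proposition~\ref{prop:gauss}}
\label{app:gauss}

Let $\ep(x)\coloneqq e^{2\pi\ii x/p}$ for $x\in\mathbb F_p$, let $\chi$ be the Legendre symbol, and set $g\coloneqq\sum_t\ep(t^2)$. We use the standard facts~\cite[Chapter~6]{IR} that $|g|=\sqrt p$, $\bar g=\chi(-1)g$, and
\begin{equation}
\sum_t\ep(\beta t^2+\alpha t)=g\,\chi(\beta)\,\ep\!\left(-\frac{\alpha^2}{4\beta}\right)\quad(\beta\ne0),\qquad\Big|\sum_\beta\chi(\beta)\ep(\beta y)\Big|\le\sqrt p.
\label{eq:gauss}
\end{equation}

\emph{The tuple $\bC$.} Let $u_{a,b}\coloneqq p^{-1/2}\sum_t\ep(bt^2+at)\ket t$ be the vectors of the mutually unbiased bases of~\cite{WF}. For $i=(a,b,c)\in\mathbb F_p^3$, let $C_i$ project onto the unit vector
\[
\psi_i\coloneqq\tfrac12\ket b\oplus\tfrac1{\sqrt2}u_{a,b}\oplus\tfrac12u_{c,b}.
\]
The overlap $\Gamma_{ij}\coloneqq\psi_i^\dagger\psi_j$ depends only on $j-i=(\alpha,\beta,\gamma)$. If $\beta=0$, then $\Gamma_{ij}\ge1/4$. Otherwise, by~\eqref{eq:gauss},
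\begin{equation}
\Gamma_{ij}=\frac{g\chi(\beta)}{2p}\left[\ep\!\left(-\frac{\alpha^2}{4\beta}\right)+\frac12\ep\!\left(-\frac{\gamma^2}{4\beta}\right)\right].
\label{eq:Gamma}
\end{equation}
In both cases, $|\Gamma_{ij}|\ge1/(4\sqrt p)$. Hence $m(C_i,C_j)=1-\sqrt{1-|\Gamma_{ij}|^2}\ge1/(32p)$.

\emph{The tuple $\bA$.} Let $G\coloneqq I+K$, where $K_{ij}\coloneqq1/(6p^2\Gamma_{ij})$ if $\beta\ne0$ and $K_{ij}\coloneqq0$ otherwise. Expanding the reciprocal of~\eqref{eq:Gamma} in a geometric series gives
\[
K=\frac13\sum_{n\ge0}\left(-\frac12\right)^nY_n,\qquad(Y_n)_{ij}\coloneqq\frac{\chi(\beta)}{pg}\,\ep\!\left(\frac{(n+1)\alpha^2-n\gamma^2}{4\beta}\right),
\]
with $(Y_n)_{ij}\coloneqq0$ if $\beta=0$. Each $Y_n$ is Hermitian. Its entries have modulus at most $p^{-3/2}$, so that $\lVert Y_n\rVert\le p^{3/2}$.

Since $Y_n$ is translation invariant, its eigenvalues are obtained by summing one row against the characters $\ep(x\alpha+y\beta+z\gamma)$. For $1\le n\le p-2$, summing over $\alpha$ and $\gamma$ with~\eqref{eq:gauss} gives
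\[
\frac gp\,\chi(-n(n+1))\sum_{\beta\ne0}\chi(\beta)\,\ep\!\left(\beta\Big(y-\frac{x^2}{n+1}+\frac{z^2}n\Big)\right).
\]
Hence $\lVert Y_n\rVert\le1$ for these $n$. For $n=0$, the eigenvalues are $\mathbf 1_{z=0}\sum_{\beta\ne0}\ep(\beta(y-x^2))\ge-1$. Therefore, since $p\ge7$,
\[
3K\ge-\Big(1+\sum_{n=1}^{p-2}2^{-n}+p^{3/2}\,2^{2-p}\Big)I\ge-3I.
\]
Thus $G\ge0$, and $G$ has unit diagonal. Let $\bA$ be a tuple of pure states with Gram matrix $G$.

\emph{Error of the product.} The Gram matrix of $\bA\otimes\bC$ is $\Gamma\circ G=I+(J-J')/(6p^2)$, where $J'_{ij}\coloneqq\mathbf 1_{\beta=0}$. Both $J$ and $J'$ are positive semidefinite with trace $p^3$. By Lemma~\ref{lem:gram}(i) and the scalar inequality $(\sqrt x-1)^2\le|x-1|$,
\[
\Err(\bA\otimes\bC)\le d(\Gamma\circ G,I)^2\le\lVert\Gamma\circ G-I\rVert_1\le\frac p3.
\]

\emph{Error of $\bA$.} Set $N\coloneqq p^2(p-1)$. By~\eqref{eq:gauss},
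\[
\Tr[Y_nY_1]=\sum_{\beta\ne0}\Big|\sum_\alpha\ep\Big(\frac{(n-1)\alpha^2}{4\beta}\Big)\Big|^2=\begin{cases}N,&n\equiv1\pmod p,\\N/p,&\text{otherwise}.\end{cases}
\]
For $Z\coloneqq-Y_1$, we thus have $\Tr[Z^2]=N$, $\osc(Z)\le2$, and
\[
\Tr[KZ]\ge\frac N3\left(\frac12-2^{-p}-\frac3{2p}\right)\ge\frac N{12}.
\]
Lemma~\ref{lem:gram}(ii) gives $N/12\le2\sqrt{N\Err(\bA)}+2\Err(\bA)$. Since $2/25+2/625<1/12$, it follows that $\Err(\bA)\ge N/625$.

\end{document}
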